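\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathtt{Regret}}
\newcommand{\CCV}{\mathtt{CCV}}
\newcommand{\LOX}{\texttt{LOX}}
\newcommand{\BAGEL}{\texttt{BAGEL}}
\newcommand{\OGD}{\texttt{OGD-SO}}

\title{LOX: Optimal Regret--Violation Tradeoffs for\\ Adversarial Constraints under Separation Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dimension-free $\sqrt T$ guarantees for adversarial Constrained Online Convex Optimization (COCO) rely on a running total of observed violations. This is true even of \BAGEL, which needs only a separation oracle for the action set. We ask what is achievable when the constraints are also seen through separation: an infeasible action is answered by a subgradient cut, and the size of the violation is never reported. We determine the dimension-free tradeoff against adaptive adversaries up to logarithmic factors. For every $\beta\in(0,1/2]$, the least cumulative violation compatible with regret $O(T^{1-\beta})$ is $\widetilde\Theta(T^{1/2+\beta/k})$. Here $k=1$ for deterministic learners, $k=2$ for randomized learners that receive the unit normal of the cut, and $k=3$ for randomized learners that receive the subgradient itself. The best common rates for regret and violation are therefore $T^{3/4}$, $T^{2/3}$ and $T^{5/8}$. The randomized rates are attained by \LOX, a projection-free algorithm with a near-linear number of separation calls to the action set. The $T^{5/8}$ lower bound holds even for a fixed linear cost and a fixed constraint.
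\end{abstract}

\section{Introduction}

Constrained Online Convex Optimization (COCO) models repeated decisions whose costs and requirements both change over time. Its algorithms usually assume that a violated requirement comes with a number, the amount by which it was violated. A verifier or a human reviewer may offer less. It may reject a decision and indicate a direction of correction without saying how far off the decision was. This paper determines the price of losing that number.

\paragraph{Problem Setup and Metrics.}
In round $t\in[T]$ the learner plays a point $x_t$ of a convex set $\K\subset\mathbb R^d$ without knowing that round's convex cost $f_t$ or convex constraint $g_t$. Several constraints in one round are represented by their maximum. The set $\K^\star=\{x\in\K: g_t(x)\le0\text{ for all }t\}$ is assumed nonempty, and performance is measured by
\[
\Reg=\sum_{t=1}^T f_t(x_t)-\min_{x\in\K^\star}\sum_{t=1}^T f_t(x),
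\qquad
\CCV=\sum_{t=1}^T\bigl(g_t(x_t)\bigr)^+ .
\]
The second quantity is the cumulative constraint violation.

\paragraph{Access Oracles.}
A Separation Oracle (SO) for a convex set either accepts a query point or returns a hyperplane separating it from the set. For a sublevel set $\{g_t\le0\}$, the standard separator is a subgradient at the query. We let the learner make one such query per round, at the action it plays. The reply takes one of two forms:
\[
a_t(x)=\begin{cases}\nabla g_t(x)&\text{if }g_t(x)>0,\\0&\text{otherwise,}\end{cases}
\qquad\qquad
\nu_t(x)=\begin{cases}\nabla g_t(x)/\|\nabla g_t(x)\|&\text{if }g_t(x)>0,\\0&\text{otherwise.}\end{cases}
\]
We call $a_t(x_t)$ \emph{subgradient feedback} and $\nu_t(x_t)$ \emph{normal feedback}. Both reveal whether $x_t$ was feasible, and neither includes the value $g_t(x_t)$. The learner also receives a subgradient of $f_t$ at $x_t$, and it accesses $\K$ through an SO.

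\paragraph{Research Landscape.}
When values are observed, \citet{sinha} obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ CCV in every dimension. The algorithm \BAGEL\ of \citet{bagel} keeps these rates when $\K$ is available only through an SO. It treats the two kinds of restriction differently, however. Cuts suffice for $\K$, whereas the weight placed on $g_t$ is computed from the queue $\sum_{i\le t}(g_i(x_i))^+$. Without values this queue cannot be formed, and replacing its weight by a constant gives only $T^{3/4}$ for both metrics. We therefore ask:
\begin{quote}
\emph{Which regret and violation rates are achievable if the adversarial constraints, like the action set, are accessed only through separation?}
\end{quote}
The answer depends on whether the learner randomizes and on whether the cut is normalized. With a regret budget $R\ge\sqrt T$, the optimal dimension-free violation is
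\begin{equation}\label{eq:law}
\widetilde\Theta\Bigl(\sqrt T\,(T/R)^{1/k}\Bigr),\qquad
k=\begin{cases}
1&\text{deterministic learner, either feedback,}\\
2&\text{randomized learner, normal feedback,}\\
3&\text{randomized learner, subgradient feedback.}
\end{cases}
\end{equation}
At regret $O(\sqrt T)$, the three violation rates are $T$, $T^{3/4}$ and $T^{2/3}$.

\paragraph{Contributions.}
We introduce \LOX\ (\underline{L}yapunov-weighted \underline{O}nline descent with e\underline{X}ploration) and prove that it is optimal up to logarithmic factors.
\begin{enumerate}
\item \textbf{A queue that needs no constraint values.}
\LOX\ occasionally plays a random point between its main iterate and a nearly feasible anchor. The cut found there certifies violation at the main iterate, and these certificates drive the queue. This gives the case $k=2$ of \eqref{eq:law}.
\item \textbf{Exploration at a learned distance.}
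Under subgradient feedback, the anchor moves away from the main iterate only while it keeps certifying violation. The queue then controls the cost of exploration as well as the violation. This gives the case $k=3$.
\item \textbf{Matching lower bounds.}
All three tradeoffs are tight, even when the action set and the linear cost are known in advance. In particular, no learner that sees only cuts at its own actions can match the dimension-free $\sqrt T$ rates of \BAGEL.
\end{enumerate}

\paragraph{Paper Outlook.}
Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:base} analyzes the queue, Section~\ref{sec:lox} presents \LOX, and Section~\ref{sec:lower} gives the lower bounds. The theorems are followed by sketches, and the appendices contain their complete proofs.

\section{Literature Review}\label{sec:lit}

\paragraph{COCO with observed constraints.}
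Regret--violation tradeoffs go back to \citet{mahdavi}. For adversarial constraints, \citet{guo} obtained $O(\sqrt T)$ regret with $O(T^{3/4})$ CCV, and \citet{sinha} reduced the latter to $O(\sqrt T\log T)$ with an exponential Lyapunov function. \citet{bagel} combined that function with the infeasible projections of \citet{garber} and \citet{pedramfar}. The geometric methods of \citet{sarkarsinha} and \citet{sarkarchak} achieve $O(\sqrt T)$ for both metrics. They use the entire sets $\{g_t\le0\}$, and their constants grow with the dimension. The local methods of \citet{kolev} and \citet{hutchinson} query only the played action, but they read constraint values there.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllccc}
\toprule
Reference&Constraint feedback&Learner&Regret&CCV&Best common rate\\
\midrule
\citet{sinha}&value, subgradient&det.&$O(\sqrt T)$&$\widetilde O(\sqrt T)$&$T^{1/2}$\\
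\citet{bagel}&value, subgradient&det.&$O(T^{1-\beta})$&$\widetilde O(T^{1-\beta})$&$T^{1/2}$\\
\midrule
This paper&normal or subgradient&det.&$O(T^{1-\beta})$&$\Theta(T^{1/2+\beta})$&$T^{3/4}$\\
This paper&normal&rand.&$O(T^{1-\beta})$&$\widetilde\Theta(T^{1/2+\beta/2})$&$T^{2/3}$\\
This paper&subgradient&rand.&$O(T^{1-\beta})$&$\widetilde\Theta(T^{1/2+\beta/3})$&$T^{5/8}$\\
\bottomrule
\end{tabular}
\caption{Dimension-free guarantees for convex costs, with $\beta\in(0,1/2]$. A $\Theta$ entry is the optimal CCV at the stated regret. Randomized guarantees hold in expectation, and the last column omits logarithms.}
\end{table}

\paragraph{Weaker constraint feedback.}
The closest work is \citet{noisy}, where constraint values are observed with noise. He controls a signed violation using exponential weights computed from past noisy values. He also shows that regret and the CCV defined above cannot both be polynomially sublinear in that model. Our feedback is incomparable with his, since it gives the exact sign of the constraint and no estimate of its value. Direction-only feedback without a separate cost sequence is studied in low-regret cutting-plane methods \citep{gollapudi,cai}. In online fair classification, \citet{bechavod} use a fixed penalty for violations that are flagged but not quantified. Our deterministic upper bound is this standard fixed-penalty argument. We know of no earlier dimension-free improvement on it under our feedback, and of no earlier lower bound above $\sqrt T$.

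\paragraph{Techniques we build on.}
We use the potential of \citet{sinha}, with weights fixed before each round as in \citet{noisy}. Estimating a difference of function values by a gradient at a random point of a segment is a device from nonsmooth optimization \citep{zhang}. Learning a scale and a direction separately follows \citet{cutkosky}. Our scale update is the Prod rule \citep{prod}, used with an asymmetric guarantee as in \citet{sani}. The lower bounds use hidden orthogonal directions and staggered maxima \citep{ny,nemirovski}. Pairs of constraints that differ by a constant also appear in the lower bounds of \citet{noisy}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Norms are Euclidean, logarithms are natural unless a base is shown, and $T\ge256$. We write $h_t=(g_t)^+$, so that $a_t(x)$ is a subgradient of $h_t$ at $x$. The notation $\widetilde O$, $\widetilde\Theta$ hides powers of $\log T$ and never hides the dimension.

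\begin{assumption}[Action set]
The set $\K$ is compact and convex, has diameter at most $D$, and contains a known ball of radius $r$ centered at $c$. The learner has an SO for $\K$.
\end{assumption}

\begin{assumption}[Functions]
Each $f_t$ and $g_t$ is convex on a neighborhood of $\K$, with subgradients of norm at most $M$ on $\K$. Measurable subgradient selections $\nabla f_t$ and $\nabla g_t$ are chosen together with the functions.
\end{assumption}

\begin{assumption}[Adaptive adversary and common feasibility]
The choice of $(f_t,g_t)$ may depend on the algorithm and on all earlier rounds, but not on the learner's coins in round $t$. In every run, $\K^\star\ne\varnothing$.
\end{assumption}

The comparator in $\Reg$ is chosen after the run, inside any expectation. We write $\E_t$ for expectation over the coins of round $t$, given the past and $(f_t,g_t)$. In the upper bounds we rescale so that $D=M=1$. Undoing this multiplies both metrics by $DM$ and replaces $1/r$ by $D/r$. Convexity and $\|a_t(x)\|\le1$ give
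\begin{equation}\label{eq:cut}
0\le h_t(x)\le\ip{a_t(x)}{x-x^\star}\le\ip{\nu_t(x)}{x-x^\star}
\qquad\text{for all }x\in\K,\ x^\star\in\K^\star .
\end{equation}

\begin{remark}[Why the cut must be tied to the constraint]
Arbitrary separators force linear violation already in the plane. Take $\K=[0,1]\times[-1,1]$ and $g_t(x)=\|x-(\theta,\pm1)\|$, with $\theta\in[0,1]$ and the sign uniformly random. A query whose first coordinate differs from $\theta$ can be separated by $(1,0)$ or $(-1,0)$. For fixed coins, such replies lead to finitely many possible queries, so almost surely none has first coordinate $\theta$. The actions are then independent of the sign, and $\E\,\CCV\ge T$.
\end{remark}

\paragraph{Gradient descent through an SO.}
We use the base algorithm of \citet{bagel} with block size one and call it \OGD. Its guarantee is stated below in the form we need. Appendix~\ref{app:lemmas} recalls the procedure and the proof.

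\begin{lemma}\label{lem:ogd}
Given arbitrary vectors $\nabla_1,\dots,\nabla_T$ one at a time, \OGD\ outputs points $y_t\in\K$, each depending only on the earlier vectors. With $S=\sum_t\|\nabla_t\|^2$,
\[
\sum_{t=1}^T\ip{\nabla_t}{y_t-x}\le3\sqrt{1+S}\qquad\text{for all }x\in\K,
\]
and at most $T+2r^{-2}T(1+\log(1+S))$ calls are made to the SO of $\K$.
\end{lemma}

\section{Base Algorithm: A Queue Driven by Certificates}\label{sec:base}

We first record what is possible with no queue at all.

\begin{proposition}[Fixed penalty]\label{prop:det}
Let $\sqrt T\le R\le T$ and $\lambda=R/\sqrt T$. Play the outputs of \OGD, feeding it $\nabla f_t(x_t)+\lambda\nu_t(x_t)$. Then $\Reg\le7R$ and $\CCV\le8\sqrt T\,(T/R)$.
\end{proposition}

\begin{proof}
By \eqref{eq:cut} and Lemma~\ref{lem:ogd}, $\Reg+\lambda\,\CCV\le3\sqrt{1+4\lambda^2T}\le7R$. The two claims follow from $\CCV\ge0$ and $\Reg\ge-T$, respectively.
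\end{proof}

A large fixed weight costs regret even when the violations are tiny. An adaptive weight avoids this by growing only when there is evidence of violation. Algorithm~\ref{alg:base} accepts such evidence as a \emph{certificate} $(b_t,q_t)$. Here $b_t$ is a direction, and $q_t$ is a number that, on average, does not overstate how far the iterate lies beyond $\K^\star$ in that direction.

\begin{algorithm}[ht]
\caption{Base Algorithm}\label{alg:base}
\begin{algorithmic}[1]
\State Start \OGD; set $Q_0\gets0$ and $B\gets24\sqrt T$
\For{$t=1,\dots,T$}
\State Output the current point $y_t$ of \OGD; set $\lambda_t\gets\exp(Q_{t-1}/B)$
\State Receive a cost vector $\ell_t$ and a certificate $(b_t,q_t)$
\State Feed $\ell_t+2\lambda_tb_t$ to \OGD; set $Q_t\gets Q_{t-1}+q_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:base}
Suppose $\|\ell_t\|\le1$, $0\le q_t\le\sqrt T$ and $\E_t\|b_t\|^2\le1$. Suppose also that there are numbers $m_t\ge0$, determined by the end of round $t$ but possibly unobserved, such that
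\begin{equation}\label{eq:cert}
\E_tq_t\le\E_tm_t,\qquad m_t\le\ip{b_t}{y_t-x^\star}\quad\text{for all }x^\star\in\K^\star .
\end{equation}
Let $L=\max_{x^\star\in\K^\star}\sum_t\ip{\ell_t}{y_t-x^\star}$. Then Algorithm~\ref{alg:base} satisfies
\[
\E L\le12\sqrt T,\qquad \E Q_T\le24\sqrt T\log T,
\]
and makes $O(r^{-2}T\log T)$ SO calls in expectation.
\end{theorem}

\begin{proof}[Proof Sketch]
Condition \eqref{eq:cert} lets the expected growth of $Be^{Q_t/B}$ be charged to the regret of \OGD. That regret is at most $12\sqrt T\,\E e^{Q_T/B}$ in expectation, which half of the potential absorbs. See Appendix~\ref{app:base}.
\end{proof}

\section{LOX for Adversarial COCO under Separation Feedback}\label{sec:lox}

\LOX\ maintains two points. The main iterate $y_t$ comes from Algorithm~\ref{alg:base}. A second point $w_t$ ignores the costs and learns only from cuts. The \emph{anchor} $z_t$ lies a fraction $\rho_t$ of the way from $y_t$ to $w_t$. Most rounds are \emph{plain} and play $y_t$. \emph{Anchor} rounds play $z_t$ and train it toward feasibility. \emph{Probe} rounds play a random point between $y_t$ and $z_t$, to measure how much more the main iterate violates than the anchor.

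\begin{algorithm}[ht]
\caption{\LOX\ (\underline{L}yapunov-weighted \underline{O}nline descent with e\underline{X}ploration)}\label{alg:lox}
\begin{algorithmic}[1]
\Require Exploration rate $p\in(0,1/4]$; for subgradient feedback, a slope threshold $\gamma\in(0,1]$
\State Start Algorithm~\ref{alg:base}, with outputs $y_t$, and a separate copy of \OGD, with outputs $w_t$
\State $\rho_1\gets1$ (normal feedback) or $\rho_1\gets1/T$ (subgradient feedback)
\For{$t=1,\dots,T$}
\State $z_t\gets y_t+\rho_t(w_t-y_t)$
\State Make the round plain, anchor or probe with probabilities $1-2p$, $p$, $p$
\State Set $U_t\gets0$ if plain and $U_t\gets1$ if anchor. If probe, draw $U_t$
\Statex \hspace{4em} with density $1/(u\log T)$ on $[1/T,1]$ (normal), or uniformly on $[0,1]$ (subgradient)
\State Play $x_t\gets y_t+U_t(z_t-y_t)$; observe $\ell_t=\nabla f_t(x_t)$ and the reply $o_t$, equal to $\nu_t(x_t)$ or $a_t(x_t)$
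\State $b_t\gets0$, \ $q_t\gets0$, \ $\rho_{t+1}\gets\rho_t$
\If{normal feedback}
\State If probe and $\ip{o_t}{y_t-x_t}>0$: \ $b_t\gets o_t/\sqrt p$, \ $q_t\gets\ip{b_t}{y_t-x_t}$
\Else
\State If plain: \ $b_t\gets o_t$. \ Otherwise: \ $q_t\gets\ip{o_t}{y_t-z_t}^+/(4p)$
\State If anchor: \ $\sigma_t\gets\ip{o_t}{y_t-w_t}$, \ $\rho_{t+1}\gets\min\{1,\ \rho_t(1+\frac\gamma4(\sigma_t-\gamma))\}$
\EndIf
\State Pass $(\ell_t,b_t,q_t)$ to Algorithm~\ref{alg:base}
\State Feed the separate copy $o_t$ in an anchor round, and $0$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

Every action is a convex combination of $y_t$ and $w_t$, so it lies in $\K$.

\begin{theorem}[Normal feedback]\label{thm:normal}
Let $\sqrt T\le R\le T$ and $p=R/(4T)$. Then \LOX\ satisfies
\[
\E\,\Reg\le13R,\qquad \E\,\CCV\le50\sqrt T\,(T/R)^{1/2}\log^2T,
\]
with $O(r^{-2}T\log T)$ expected calls to the SO of $\K$.
\end{theorem}

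\begin{proof}[Proof Sketch]
The anchor learns from about $pT$ cuts, so its total violation is $O(\sqrt{T/p})$. A cut found a fraction $u$ of the way along the segment excludes $y_t$ by $u$ times the slope of the cut along the segment. The sampling density cancels the factor $u$, and the integral of the slope bounds $h_t(y_t)-h_t(z_t)$. Exploration adds at most $2pT$ to the regret. See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Subgradient feedback]\label{thm:sub}
Let $\sqrt T\le R\le T$, $p=\frac14(R/T)^{2/3}(\log T)^{-1/3}$ and $\gamma=\sqrt{\log T/(pT)}$. Then \LOX\ satisfies
\[
\E\,\Reg\le37R,\qquad \E\,\CCV\le114\sqrt T\,(T/R)^{1/3}\log T,
\]
with $O(r^{-2}T\log T)$ expected calls to the SO of $\K$.
\end{theorem}

\begin{proof}[Proof Sketch]
Subgradients integrate to differences of values. Rare probes can therefore supply the number $q_t$, while the frequent plain rounds supply the direction $b_t$. This keeps the total certified violation at $\widetilde O(\sqrt T)$, although $p$ is small. The fraction $\rho_t$ grows only when the slope at the anchor exceeds $\gamma$, and such a slope certifies violation $\gamma\rho_t$ at $y_t$. Hence $\E\sum_t\rho_t=\widetilde O(\sqrt T/\gamma)$, and exploration costs $\widetilde O(p^{3/2}T)$ in place of $O(pT)$. The anchor still has total violation $O(\gamma T)$. See Appendix~\ref{app:upper}.
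\end{proof}

\begin{remark}[Queries that need not be played]
Suppose the anchor and probe points can be queried while the learner plays $y_t$. The proof of Theorem~\ref{thm:normal} bounds the violation on the whole segment $[y_t,z_t]$, and exploration now adds no regret. Taking $p=1/4$ gives $O(\sqrt T)$ regret and $O(\sqrt T\log^2T)$ CCV. Thus one extra cut per round replaces the constraint value at the cost of a logarithm.
\end{remark}

\section{Lower Bounds under Separation Feedback}\label{sec:lower}

Let $\K$ be the product of $[0,1]$ and the unit ball of $\mathbb R^{d-1}$. Write $e_0$ for the first coordinate vector and $s(x)=\ip{e_0}{x}$. Every cost is $f_t=s$. The learner knows both $\K$ and the cost and has unlimited computation. The instances have $D=\sqrt5$, $r=1/2$ and $M=\sqrt2$.

\begin{theorem}\label{thm:lower}
Let $\sqrt T\le R\le T/24$. In each case below, a learner with expected regret at most $R$ against every adversary of the stated kind has
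\[
\E\,\CCV\ge\frac1{72}\sqrt T\,(T/R)^{1/k}
\]
against some adversary of that kind.
\begin{enumerate}
\item[(a)] $k=1$: the learner is deterministic with either feedback, $d\ge T+2$, and the adversary fixes a sequence of affine constraints in advance.
\item[(b)] $k=2$: the learner is randomized with normal feedback, $d\ge T^{15}$, and the adversary is adaptive.
\item[(c)] $k=3$: the learner is randomized with either feedback, $d\ge T^{15}$, and the adversary fixes one constraint for all rounds.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
We build two environments with the same feedback. In environment $\mathsf A$ a point of cost zero is feasible, so the learner must keep $\sum_ts(x_t)$ of order $R$. In environment $\mathsf B$ those same actions violate the constraint by order $\gamma$. The basic cut is $u-\gamma e_0$, where $u$ is a new orthonormal direction. Showing it at height $s$ requires the feasible point of $\mathsf A$ to have a coordinate of size $\gamma s$. The squares of these coordinates may sum to at most one.

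For (a), cuts are shown only below height $\theta\asymp R/T$, which permits $\gamma\asymp1/(\theta\sqrt T)$. A randomized learner can make rare visits above that height. For (c), we answer these visits with a second family of $\gamma^{-2}$ hidden directions. Exhausting that family costs regret $\theta/\gamma^2$, again with $\theta\asymp1/(\gamma\sqrt T)$.

For (b), the constraints interpolate multiples of $1/s$ in $\mathsf A$ and of $1/(1+s)$ in $\mathsf B$, with one hidden direction on each dyadic interval. Their subgradients have different lengths but the same normals. The total squared norm needed is of order $\gamma^2\sum_ts(x_t)^2$, which permits $\gamma\asymp1/\sqrt R$. See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Optimal tradeoff]
Fix $\beta\in(0,1/2]$ and one of the models $k\in\{1,2,3\}$ in \eqref{eq:law}. Among learners with expected regret $O(T^{1-\beta})$ uniformly over all dimensions, the optimal worst-case expected CCV is $\widetilde\Theta(T^{1/2+\beta/k})$. The optimal common bound on both metrics is $\widetilde\Theta(T^{(k+2)/(2k+2)})$.
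\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:det} and Theorems~\ref{thm:normal}--\ref{thm:lower} with $R$ a constant multiple of $T^{1-\beta}$. The two exponents agree at $\beta=k/(2k+2)$.
\end{proof}

\begin{remark}[Hidden coins are necessary]
If the adversary may see $x_t$ before choosing $g_t$, the construction for (a) can be run online against a randomized learner, and its proof holds in expectation. The optimal tradeoff is then the case $k=1$ for all learners.
\end{remark}

\section{Conclusions}

Separation access to the action set preserves the $\sqrt T$ rates of adversarial COCO, but separation feedback from the constraints does not. We identified the resulting regret--violation tradeoff in three models. Randomization improves the common rate from $T^{3/4}$ to $T^{2/3}$, and observing the length of the subgradient improves it further to $T^{5/8}$.

\paragraph{Limitations.}
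The lower bounds need dimension polynomial in $T$, with a degree we have not optimized, and do not describe fixed dimension. The randomized bounds hold in expectation and match only up to logarithms. Their lower bounds use piecewise affine constraints, so a single affine constraint per round may be easier. Finally, Theorem~\ref{thm:lower}(b) uses an adaptive adversary. For normal feedback against an oblivious adversary, our results place the optimal common exponent in $[5/8,2/3]$ and do not determine it.

\appendix

\section{Useful Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:ogd}]
Put $\delta=T^{-1/2}$, $\K_\delta=(1-\delta)\K+\delta c$ and $\eta_t=(1+\sum_{i\le t}\|\nabla_i\|^2)^{-1/2}$. The procedure starts at $y_1=c$. On receiving $\nabla_t$ it sets $y=y_t-\eta_t\nabla_t$. While the SO rejects $y$ with unit normal $\nu$, it replaces $y$ by $y-\delta r\nu$. The accepted point is $y_{t+1}$.

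For $\tilde x\in\K_\delta$ we have $\tilde x+\delta r\nu\in\K$, so $\ip{\nu}{y-\tilde x}\ge\delta r$. Each replacement therefore lowers $\|y-\tilde x\|^2$ by at least $\delta^2r^2$. The starting point is within $\delta+\eta_t\|\nabla_t\|$ of $\K_\delta$, so round $t$ uses at most $1+2r^{-2}(1+T\eta_t^2\|\nabla_t\|^2)$ calls. Comparison with an integral gives
\[
\sum_t\eta_t^2\|\nabla_t\|^2\le\log(1+S),\qquad\sum_t\eta_t\|\nabla_t\|^2\le2\sqrt{1+S}.
\]
The first inequality proves the bound on calls.

For $x\in\K$, let $\tilde x=(1-\delta)x+\delta c$. Since $\|y_{t+1}-\tilde x\|\le\|y_t-\eta_t\nabla_t-\tilde x\|$, the steps are nonincreasing, and $D=1$,
\[
\sum_t\ip{\nabla_t}{y_t-\tilde x}
\le\sum_t\frac{\|y_t-\tilde x\|^2-\|y_{t+1}-\tilde x\|^2}{2\eta_t}+\sum_t\frac{\eta_t}2\|\nabla_t\|^2
\le\frac32\sqrt{1+S}.
\]
Replacing $\tilde x$ by $x$ adds at most $\delta\sum_t\|\nabla_t\|\le\sqrt S$.
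\end{proof}

\begin{lemma}[Drop along a segment]\label{lem:seg}
For $y,z\in\K$, let $\Delta=\int_0^1\ip{a_t(y+u(z-y))}{y-z}^+\,du$. Then $\Delta\le h_t(y)$, and $h_t(x)\le h_t(z)+\Delta$ for every $x\in[y,z]$.
\end{lemma}

\begin{proof}
The function $\varphi(u)=h_t(y+u(z-y))$ is convex, Lipschitz and nonnegative. The integrand equals $(-\varphi'(u))^+$ almost everywhere, so $\Delta=\varphi(0)-\min\varphi$. Thus $\Delta\le\varphi(0)$ and $\max\{\varphi(0),\varphi(1)\}\le\varphi(1)+\Delta$. A convex function on $[0,1]$ is largest at an endpoint.
\end{proof}

\begin{lemma}[Scale update]\label{lem:scale}
Let $\gamma\in(0,1]$ and $\sigma_1,\dots,\sigma_N\in[-1,1]$. Set $\rho_1=1/T$ and $\rho_{i+1}=\min\{1,\rho_i(1+\frac\gamma4(\sigma_i-\gamma))\}$. Then
\[
\sum_{i=1}^N\rho_i\le\frac1\gamma\sum_{i=1}^N\rho_i\sigma_i+\frac4{\gamma^2T},
\qquad
\sum_{i=1}^N(1-\rho_i)\sigma_i\le\frac{4\log T}\gamma+2\gamma N .
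\]
\end{lemma}

\begin{proof}
Put $\xi_i=\frac\gamma4(\sigma_i-\gamma)$. Then $|\xi_i|\le\gamma/2\le1/2$ and $\rho_i\in(0,1]$. Summing $\rho_{i+1}-\rho_i\le\rho_i\xi_i$ gives $\sum_i\rho_i\xi_i\ge-1/T$, which rearranges to the first claim.

The function $\Psi(\rho)=\rho-\log\rho$ has its minimum at $1$, so clipping does not increase it. Using $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$,
\[
\Psi(\rho_{i+1})\le\Psi(\rho_i)+\rho_i\xi_i-\log(1+\xi_i)\le\Psi(\rho_i)-(1-\rho_i)\xi_i+\gamma^2/4 .
\]
Since $\Psi(\rho_1)-\Psi(\rho_{N+1})\le\log T$, summation gives $\sum_i(1-\rho_i)(\sigma_i-\gamma)\le4\log T/\gamma+\gamma N$. The second claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:base}}\label{app:base}

Let $\Lambda=e^{Q_T/B}$. This variable is bounded, and $1\le\lambda_t\le\Lambda$. Let $S=\sum_t\|\ell_t+2\lambda_tb_t\|^2$. Apply Lemma~\ref{lem:ogd} at the point of $\K^\star$ that attains $L$. By \eqref{eq:cert}, in every run,
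\begin{equation}\label{eq:b1}
L+2\sum_t\lambda_tm_t\le3\sqrt{1+S}.
\end{equation}
We have $e^u-1\le2u$ on $[0,1]$, and $\lambda_t$ is fixed before round $t$. Therefore
\begin{equation}\label{eq:b2}
B(\E\Lambda-1)=\E\sum_tB\lambda_t(e^{q_t/B}-1)\le2\,\E\sum_t\lambda_tq_t\le2\,\E\sum_t\lambda_tm_t .
\end{equation}
Next, $\lambda_t\le\Lambda$, the Cauchy--Schwarz inequality and $\E_t\|b_t\|^2\le1$ give
\[
\E\Bigl(\sum_t\lambda_t^2\|b_t\|^2\Bigr)^{1/2}
\le(\E\Lambda)^{1/2}\Bigl(\E\sum_t\lambda_t\|b_t\|^2\Bigr)^{1/2}
\le\sqrt T\,\E\Lambda .
\]
By the triangle inequality,
\begin{equation}\label{eq:b3}
\E\sqrt{1+S}\le1+\sqrt T+2\sqrt T\,\E\Lambda\le4\sqrt T\,\E\Lambda .
\end{equation}
Combining \eqref{eq:b1}--\eqref{eq:b3} with $B=24\sqrt T$ yields
\[
\E L+12\sqrt T\,\E\Lambda\le24\sqrt T .
\]
As $\Lambda\ge1$, we obtain $\E L\le12\sqrt T$. As $L\ge-T$, we obtain $\E\Lambda\le2+\sqrt T/12\le T$, and Jensen's inequality gives $\E Q_T\le B\log T$. Finally, $\E\log(1+S)\le2\log\E\sqrt{1+S}=O(\log T)$ by \eqref{eq:b3}, so Lemma~\ref{lem:ogd} bounds the calls. \qed

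\section{Proofs of Theorems~\ref{thm:normal} and~\ref{thm:sub}}\label{app:upper}

Let $\mathcal I$ be the set of anchor rounds and $N=|\mathcal I|$, so $\E N=pT$. Let $\Delta_t$ be the quantity in Lemma~\ref{lem:seg} for the pair $(y_t,z_t)$. Convexity of $f_t$ and that lemma give
\begin{equation}\label{eq:split}
\Reg\le L+\sum_t\|x_t-y_t\|,\qquad \CCV\le\sum_th_t(z_t)+\sum_t\Delta_t .
\end{equation}
The objects $h_t$, $z_t$ and $\rho_t$ are fixed before the coins of round $t$. Hence
\begin{equation}\label{eq:sample}
\E\sum_{t\in\mathcal I}h_t(z_t)=p\,\E\sum_th_t(z_t),\qquad
\E\sum_{t\in\mathcal I}\rho_t=p\,\E\sum_t\rho_t .
\end{equation}
By Lemma~\ref{lem:ogd}, the separate copy of \OGD\ makes $O(r^{-2}T\log T)$ calls and satisfies
\begin{equation}\label{eq:w}
\sum_{t\in\mathcal I}\ip{o_t}{w_t-x^\star}\le3\sqrt{1+N}\qquad\text{for all }x^\star\in\K^\star .
\end{equation}
The remaining calls are bounded by Theorem~\ref{thm:base}, whose hypotheses we check in each case.

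\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Here $z_t=w_t$ and $pT=R/4\ge4$.

\emph{Certificates.} Take $m_t=q_t$. In every round $q_t=\ip{b_t}{y_t-x_t}$, and \eqref{eq:cut} gives $\ip{b_t}{x_t-x^\star}\ge0$. Thus \eqref{eq:cert} holds. Also $0\le q_t\le p^{-1/2}\le\sqrt T$ and $\E_t\|b_t\|^2\le1$, so Theorem~\ref{thm:base} applies.

\emph{Regret.} By \eqref{eq:split}, $\E\,\Reg\le12\sqrt T+2pT\le13R$.

\emph{Violation.} By \eqref{eq:cut}, \eqref{eq:sample}, \eqref{eq:w} and Jensen's inequality,
\[
\E\sum_th_t(z_t)\le3\sqrt{1+pT}/p\le4\sqrt{T/p}.
\]
Write $x(u)=y_t+u(z_t-y_t)$, so that $y_t-x(u)=u(y_t-z_t)$. Then
\[
\E_tq_t=\frac{\sqrt p}{\log T}\int_{1/T}^1\ip{\nu_t(x(u))}{y_t-z_t}^+\,du
\ge\frac{\sqrt p}{\log T}\Bigl(\Delta_t-\frac1T\Bigr).
\]
The inequality holds because $a_t=\|a_t\|\nu_t$ with $\|a_t\|\le1$, and the integrand defining $\Delta_t$ is at most $1$. Theorem~\ref{thm:base} now gives $\E\sum_t\Delta_t\le1+24\sqrt{T/p}\,\log^2T$. By \eqref{eq:split}, $\E\,\CCV\le25\sqrt{T/p}\,\log^2T$, which is the claimed bound.
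\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Since $R\ge\sqrt T$, we have $1/(4p)\le(T\log T)^{1/3}\le\sqrt T$. Since $T\ge8\log^2T$ for $T\ge256$, we also have $pT\ge\log T$, so $\gamma\le1$.

\emph{Certificates.} Let $m_t=h_t(y_t)$ in plain rounds and $m_t=0$ otherwise. Then $m_t\le\ip{b_t}{y_t-x^\star}$ by \eqref{eq:cut}. Moreover $\|b_t\|\le1$ and $0\le q_t\le1/(4p)\le\sqrt T$. Averaging over the type of the round gives
\begin{equation}\label{eq:meanq}
\E_tq_t=\tfrac14\ip{a_t(z_t)}{y_t-z_t}^++\tfrac14\Delta_t .
\end{equation}
By convexity, $\ip{a_t(z_t)}{y_t-z_t}\le h_t(y_t)-h_t(z_t)\le h_t(y_t)$. By Lemma~\ref{lem:seg}, $\Delta_t\le h_t(y_t)$. Hence
\[
\E_tq_t\le\tfrac12h_t(y_t)\le(1-2p)h_t(y_t)=\E_tm_t,
\]
and Theorem~\ref{thm:base} applies.

\emph{Violation.} We have $z_t-w_t=(1-\rho_t)(y_t-w_t)$. In an anchor round, \eqref{eq:cut} therefore gives
\[
h_t(z_t)\le\ip{o_t}{z_t-x^\star}=\ip{o_t}{w_t-x^\star}+(1-\rho_t)\sigma_t .
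\]
Sum over $\mathcal I$, using \eqref{eq:w} and the second part of Lemma~\ref{lem:scale}:
\[
\sum_{t\in\mathcal I}h_t(z_t)\le3\sqrt{1+N}+\frac{4\log T}\gamma+2\gamma N .
\]
The right side has expectation at most $9\sqrt{pT\log T}$. By \eqref{eq:sample},
\[
\E\sum_th_t(z_t)\le9\sqrt{T\log T/p}=18\sqrt T\,(T/R)^{1/3}(\log T)^{2/3}.
\]
By \eqref{eq:meanq}, $\E\sum_t\Delta_t\le4\,\E Q_T\le96\sqrt T\log T$. Adding these two bounds in \eqref{eq:split} proves the claim for $\CCV$.

\emph{Regret.} In an anchor round, $\rho_t\sigma_t=\ip{o_t}{y_t-z_t}\le4pq_t$. Also $4/(\gamma^2T)=4p/\log T\le1$. The first part of Lemma~\ref{lem:scale} gives
\[
\E\sum_{t\in\mathcal I}\rho_t\le\frac{4p}\gamma\,\E Q_T+1\le96\,p^{3/2}T\sqrt{\log T}+1=12R+1 .
\]
Since $\E_t\|x_t-y_t\|\le2p\rho_t$, equations \eqref{eq:split} and \eqref{eq:sample} yield $\E\,\Reg\le12\sqrt T+24R+2\le37R$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

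Write $s_t=s(x_t)$. The slope $\gamma$ is chosen anew in each part. Normal feedback can be computed from subgradient feedback, so in (a) and (c) it suffices to treat the latter.

\subsection{Part (a): deterministic learners}

Let $\theta=4R/T\le1/6$ and $\gamma=1/(\theta\sqrt T)\le1/4$. We simulate the learner and define two constraint sequences together. Given $x_t$, choose a unit vector $u_t$ orthogonal to $e_0,x_t,u_1,\dots,u_{t-1}$. If $s_t\ge\theta$, both constraints are identically zero. Otherwise set
\[
g_t^{\mathsf A}(x)=\ip{u_t}{x}+\gamma(\theta-s(x)),\qquad
g_t^{\mathsf B}(x)=\ip{u_t}{x}+\gamma(1-s(x)).
\]
In the latter case both are positive at $x_t$ and have the same gradient. The learner therefore plays the same actions on both sequences.

The unit vector $-\gamma\theta\sum_tu_t$ is feasible in $\mathsf A$ and has cost zero. The point $e_0$ is feasible in $\mathsf B$. The regret bound in $\mathsf A$ gives $\sum_ts_t\le R$, so at most $R/\theta=T/4$ rounds have $s_t\ge\theta$. Every other round has violation at least $\gamma/2$ in $\mathsf B$. Hence $\CCV\ge3\gamma T/8=\frac3{32}\sqrt T\,(T/R)$ in $\mathsf B$. \qed

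\subsection{Common setup for randomized learners}

Put $\tau=T^{-5}$. Among the coordinates other than $e_0$, choose $2T$ disjoint blocks of size $T^{13}$. Draw one coordinate vector uniformly and independently from each block. These \emph{hidden vectors} are orthonormal. A point of $\K$ has at most $\tau^{-2}$ such coordinates exceeding $\tau$ in absolute value. Thus, if $x\in\K$ is chosen independently of a hidden vector $u$,
\begin{equation}\label{eq:hidden}
\Pr\bigl(|\ip ux|>\tau\bigr)\le T^{-3}.
\end{equation}

In each part we run the learner in two environments $\mathsf A$ and $\mathsf B$ with the same randomness and establish two properties.
\begin{enumerate}
\item[(P1)] Both environments always have a feasible point, and $\mathsf A$ has one of cost zero.
\item[(P2)] On an event $\mathcal E$ of probability at least $3/4$, either $\sum_ts_t\ge4R$ in $\mathsf A$, or $\CCV\ge\gamma T/4$ in $\mathsf B$.
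\end{enumerate}
By (P1), the regret in $\mathsf A$ is the nonnegative variable $\sum_ts_t$. By Markov's inequality it reaches $4R$ with probability at most $1/4$. The second alternative of (P2) therefore has probability at least $1/2$, and
\begin{equation}\label{eq:final}
\E\,\CCV\ge\gamma T/8\quad\text{in }\mathsf B .
\end{equation}
By averaging, \eqref{eq:final} also holds for some fixed value of the adversary's randomness.

\subsection{Part (b): normal feedback}

\emph{Construction.} Let $\gamma=1/(9\sqrt R)$, and note that $2/T<\gamma<1$. Put $J=\lceil\log_2T\rceil+1$ and $\theta_j=2^j/T$, so $\theta_{J-1}<2\le\theta_J$. For $0\le j<J$, \emph{level} $j$ is the interval $[\theta_j,2\theta_j)$. Let $\omega=0$ in $\mathsf A$ and $\omega=1$ in $\mathsf B$, and define
\[
\alpha_j=\frac1{(\omega+\theta_j)(\omega+2\theta_j)},\qquad\phi_j(v)=\alpha_j(\omega+3\theta_j-v).
\]
The affine function $\phi_j$ is the chord of the convex function $v\mapsto1/(\omega+v)$ over level $j$.

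In round $t$ the adversary holds one hidden vector $u_{t,j}$ for each level. It draws an independent shift $\zeta_t$ uniformly from $[1/T,2/T]$ and uses
\begin{equation}\label{eq:gb}
g_t(x)=\kappa\max_{0\le j<J}\bigl\{\alpha_j\ip{u_{t,j}}{x}+\gamma\,\phi_j(s(x)+\zeta_t)\bigr\},
\end{equation}
where $\kappa=2/T^2$ in $\mathsf A$ and $\kappa=1$ in $\mathsf B$. Piece $j$ has gradient $\kappa\alpha_j(u_{t,j}-\gamma e_0)$. Since $\kappa\alpha_j\le1$, its norm is at most $\sqrt2$.

After the round, let $j_t$ be the level containing $v_t=s_t+\zeta_t$. The adversary replaces the vector of level $j_t$ by an unused hidden vector and keeps the others. At most $J+T\le2T$ vectors are needed. Let $t_*$ be the first round with $\sum_{t\le t_*}s_t\ge4R$, or $T$ if there is none. After round $t_*$, all constraints are identically zero.

\emph{Property (P1).} For each vector $u$ that is used, let $\theta(u)$ be the left endpoint of its level. Since $\theta_{j_t}\le v_t\le2$ and $R\ge16$,
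\[
\sum_u\theta(u)^2\le\sum_{j<J}\theta_j^2+2\sum_{t\le t_*}(s_t+\zeta_t)\le6+2(4R+1+2)\le9R .
\]
Hence $x^\star=\omega e_0-3\gamma\sum_u\theta(u)u$ belongs to $\K$. At $x^\star$, the expression in braces in \eqref{eq:gb} equals $-\alpha_j\gamma\zeta_t<0$. So $x^\star$ is feasible, and its cost is $\omega$.

\emph{Property (P2).} Consider a reference run, up to $t_*$, in which the learner is always given the unit vector along $u_{t,j_t}-\gamma e_0$. This run does not depend on $\omega$. Let $\mathcal E$ be the event that in each of its rounds $|\ip{u_{t,j}}{x_t}|\le\tau$ for all $j$, and $v_t$ is at distance at least $T^{-3}$ from every $\theta_j$.

In the reference run a vector is replaced as soon as it is shown. Given the past, the current vectors and $\zeta_t$ are therefore still uniform and independent of $x_t$. The points $\theta_j$ are at least $1/T$ apart, so the condition on $v_t$ fails in a given round with probability at most $4T^{-2}$. Together with \eqref{eq:hidden}, this gives $\Pr(\mathcal E^c)\le6/T\le1/4$.

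Fix a round on $\mathcal E$ and write $j=j_t$. We claim that piece $j$ is the unique maximizer in \eqref{eq:gb} at $x_t$, for both values of $\omega$. First,
\[
1-\frac{\alpha_{i+1}}{\alpha_i}=\frac{3\theta_i}{\omega+4\theta_i}\ge\frac1T,
\]
so $|\alpha_i-\alpha_j|\ge\max\{\alpha_i,\alpha_j\}/T$ for $i\ne j$. On level $j$, convexity gives $\phi_j(v)\ge1/(\omega+v)\ge\phi_i(v)$. The affine function $\phi_j-\phi_i$ is thus nonnegative on that level, and its slope has magnitude $|\alpha_i-\alpha_j|$. As $v_t$ is at least $T^{-3}$ from both endpoints,
\[
\gamma\bigl(\phi_j(v_t)-\phi_i(v_t)\bigr)\ge\gamma T^{-4}\max\{\alpha_i,\alpha_j\}>2\tau\max\{\alpha_i,\alpha_j\}.
\]
The inner-product terms in \eqref{eq:gb} cannot close this gap, which proves the claim.

The constraint is violated in both environments, since $g_t(x_t)\ge\kappa\alpha_j(\gamma\theta_j-\tau)>0$. Both therefore return the reference reply. By induction, on $\mathcal E$ both runs agree with the reference run through round $t_*$. In $\mathsf B$, each of these rounds has
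\[
g_t(x_t)\ge\frac\gamma{1+v_t}-\tau\ge\frac\gamma3-\tau\ge\frac\gamma4 .
\]
Either $\sum_{t\le t_*}s_t\ge4R$ or $t_*=T$, so (P2) holds. Now \eqref{eq:final} gives $\E\,\CCV\ge T/(72\sqrt R)$. \qed

\subsection{Part (c): subgradient feedback and a fixed constraint}

\emph{Construction.} Let
\[
n=\bigl\lceil(24R\sqrt T)^{2/3}\bigr\rceil\le T,\qquad\gamma=\frac1{\sqrt n},\qquad\theta=\frac13\sqrt{\frac nT}.
\]
Then $\gamma\theta=1/(3\sqrt T)$ and $n\theta/2\ge4R$. Take hidden vectors $u_1,\dots,u_T$ and $u'_1,\dots,u'_n$, and define the affine pieces
\[
P_i(x)=\ip{u_i}{x}-3i\tau+\gamma(\theta-s(x))\quad(i\le T),\qquad
P'_i(x)=\ip{u'_i}{x}-3i\tau\quad(i\le n).
\]
Let $G$ be the maximum of all these pieces. Select as its subgradient the gradient of the first maximal piece in a fixed order; this has norm at most $\sqrt2$. In every round the constraints are
\[
g^{\mathsf A}=G+\gamma\theta,\qquad g^{\mathsf B}=G+\gamma/2 .
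\]

\emph{Property (P1).} The point $-2\gamma\theta\sum_iu_i-\gamma\theta\sum_iu'_i$ has squared norm at most $5/9$, has cost zero, and satisfies $G\le-\gamma\theta$. The point $e_0-\frac\gamma2\sum_iu'_i$ lies in $\K$ and satisfies $G\le-\gamma/2$, because $\theta\le1/3$.

\emph{Property (P2).} Call round $t$ \emph{high} if $s_t\ge\theta/2$, and let $N_t$ count the high rounds up to $t$. Let $t_*$ be the first round with $N_{t_*}=n$, or $T$ if there is none. In the reference run, round $t\le t_*$ returns the gradient of the first maximal piece among
\begin{equation}\label{eq:list}
P_1,\dots,P_t,\ P'_1,\dots,P'_{N_t}.
\end{equation}
When $x_t$ is chosen, this run has not read the vectors $u_i$ with $i\ge t$ or the vectors $u'_i$ with $i>N_{t-1}$. Given the past, they are still uniform and independent of $x_t$. Let $\mathcal E$ be the event that, for every $t\le t_*$, each of them has inner product at most $\tau$ in absolute value with $x_t$. By \eqref{eq:hidden}, $\Pr(\mathcal E^c)\le2/T\le1/4$.

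Fix a round $t\le t_*$ on $\mathcal E$. The offsets $3i\tau$ give $P_i(x_t)<P_t(x_t)$ for all $i>t$. For the second family there are two cases.
\begin{itemize}
\item If the round is high, then $N_t=N_{t-1}+1\le n$. Hence $P'_i(x_t)<P'_{N_t}(x_t)$ for all $i>N_t$, and $P'_{N_t}(x_t)\ge-4T\tau$.
\item If it is not high, then $P_t(x_t)\ge\gamma\theta/2-4T\tau>0$, whereas $P'_i(x_t)<0$ for all $i>N_t=N_{t-1}$.
\end{itemize}
In both cases every maximal piece of $G$ at $x_t$ is listed in \eqref{eq:list}, and $G(x_t)\ge-4T\tau$. It follows that $g^{\mathsf A}(x_t)>0$ and $g^{\mathsf B}(x_t)\ge\gamma/4$. Both environments return the reference reply, so by induction both runs agree with the reference run through round $t_*$.

If $N_{t_*}=n$, then $\sum_ts_t\ge n\theta/2\ge4R$ in $\mathsf A$. Otherwise $t_*=T$ and $\CCV\ge\gamma T/4$ in $\mathsf B$. This proves (P2). Since $n\le9(R\sqrt T)^{2/3}$, inequality \eqref{eq:final} gives
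\[
\E\,\CCV\ge\frac T{8\sqrt n}\ge\frac1{24}\sqrt T\,(T/R)^{1/3},
\]
which completes the proof. \qed

\end{document}
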